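# Fully Dynamic Algorithms for Conjunctive Predicate Detection

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithms for conjunctive predicate detection treat the past of a computation as fixed. We ask what it costs to detect the predicate again after an edit, in which a local predicate changes value at one state or a message is added or removed. For $n$ processes with a fixed set of $m$ states each, detection from scratch on vector clocks takes $O(mn^2)$ time. We give two algorithms whose cost, apart from a one-time setup, is polynomial in $n$ and polylogarithmic in $m$.

The first is deterministic and assumes that all messages respect one fixed interleaving. It takes $\tilde O(n^3)$ worst-case time per edit and $\tilde O(n^2)$ per query. The second is randomized, never errs, and needs no fixed interleaving. It takes $\tilde O(n^4)$ expected amortized time per edit and $\tilde O(n^3)$ per query. It also solves fully dynamic reachability in any digraph covered by $n$ given, fixed, disjoint paths. To our knowledge, such bounds were known only for acyclic graphs.

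## 1 Introduction

A recorded run of a distributed program stands for many possible interleavings. Predicate detection asks whether one of them passes through a global state that exhibits a given bug. For a conjunction of local predicates, Garg and Waldecker [7] find the first such state in $O(mn^2)$ time. Garg and Garg [6] reduce the problem to reachability in the *state rejection graph*. R. Garg [5] stores this graph in $O(mn^2)$ space and gives the parallel algorithms *OptDetect* and *JLSDetect*. He notes that *OptDetect* can process states online, as can algorithms for computation slicing [4].

These algorithms let a computation grow at its end, but do not let its past change. Yet an analysis may try several matchings of sends to receives, a programmer may dismiss a state as harmless, and a recovery system may lose a checkpoint. We therefore ask:

> *After a computation is edited, must the cost of detecting the predicate again grow polynomially with its length?*

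One edit can move the answer a long way. Write $(i,j)$ for state $j$ of process $i$. Take two processes with $m\ge3$, and messages $(2,j)\to(1,j+1)$ for $1\le j<m$ and $(1,j)\to(2,j)$ for $1<j<m$. The only consistent global states are the pair of first states and the pair of last states. Making one first state false forces *OptDetect* through $\Theta(m)$ rounds.

General dynamic reachability algorithms do not help, since their update times are polynomial in the number of vertices [3, 13]. The closest earlier result comes from the analysis of concurrent executions.

**Theorem (Tunç et al. [15]).** In an *acyclic* digraph on $N$ vertices covered by $n$ given disjoint paths, edges between the paths can be inserted and deleted in $O(\log N)$ time, and reachability queries take $O(n^3\log N)$ time.

This maintains the happened-before relation. The rejection graph is also covered by $n$ paths, but it has cycles, so a search may have to return to the same path $\Theta(m)$ times. In the example above, the query procedure of [15] also needs $\Theta(m)$ rounds.

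We give two ways to handle the cycles. *WindowDetect* applies when all messages respect a *schedule*, a linear order of the states that is fixed in advance. This always holds if only local predicates change. *ShuffleDetect* needs no schedule. Table 1 compares them.

| Algorithm | Edits | Time per edit | Time per query | Bound |
|---|---|---|---|---|
| From scratch, given vector clocks [7] | any | – | $O(mn^2)$ | worst case |
| **This paper:** *WindowDetect* | respect a schedule | $\tilde O(n^3)$ | $\tilde O(n^2)$ | worst case |
| **This paper:** *ShuffleDetect* | any | $\tilde O(n^4)$ | $\tilde O(n^3)$ | expected amortized |

*Table 1: Conjunctive predicate detection under edits, excluding setup.*

All bounds are sequential times on a word RAM. Let $N=n(m+1)$ and $L=\log_2(2N)$, and let $\tilde O$ hide powers of $L$. Let $E_0$ be the initial number of messages plus the initial number of false states. A query returns the least satisfying consistent global state at or after a given global state. We prove the following.

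**Theorem 1.** If all messages respect a given fixed schedule, then after $O((E_0+mn^3)L^2)$ preprocessing time, *WindowDetect* handles an edit in $O(n^3L^3)$ time and a query in $O(n^2L^2)$ time. The bounds are deterministic and worst-case.

**Theorem 2.** *ShuffleDetect* correctly handles any sequence of $U$ edits and $Q$ queries in expected total time $O(Un^4L^7+Qn^3L^2)$, plus a one-time cost of $O(E_0L^3+\min(N,E_0)\,n^3L^5)$. Operations may depend on earlier answers.

Theorem 2 is a special case of a result that removes acyclicity from the setting of [15], at the price of slower updates and amortized bounds.

**Theorem 3.** Let a digraph on $N$ vertices consist of $n$ given disjoint paths that cover the vertices and never change, together with an arbitrary set of further edges, initially $E_0$ of them. There is a randomized data structure, always correct, that supports the following in expected amortized time:

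- inserting a further edge in $O(n^3L^5)$;
- deleting a further edge in $O(n^4L^7)$;
- finding the vertices reachable from, or reaching, up to $n$ given vertices in $O(n^3L^2)$, reported as one interval per path.

The one-time cost is as in Theorem 2, and operations may depend on earlier answers.

## 2 Our Model

Process $P_i$ has states $(i,1),\dots,(i,m)$. Each state is *true* or *false* according to the local predicate of its process. Shorter processes are padded with false states.

A *message* is an ordered pair of states on different processes: the state before the send and the state after the receive. Happened-before, written $\to$, is the transitive closure of the messages and the process orders. It is acyclic at all times. An input given by vector clocks, as in [5], has this form with one message per cross-process clock entry. We do not maintain vector clocks, since one edit can change most of them.

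A global state is a vector $G\in\{1,\dots,m\}^n$. It is *consistent* if no state $(i,G[i])$ happened before another. It is *satisfying* if, in addition, all these states are true.

An *edit* flips the truth value of one state, adds a message or removes a message. The query $\mathit{Detect}(X)$ returns the coordinatewise least satisfying $G\ge X$, or reports that there is none. The classical problem is $X=(1,\dots,1)$. Queries with one other coordinate value give the global states that generate the slice of the computation [11].

A *schedule* is a linear order of all states that extends the process orders. A message respects it if its first state precedes its second. Every computation has a schedule that all its messages respect, found by topological sorting.

## 3 Detecting Conjunctive Predicates by Reachability

A *chain graph* has $n$ paths. Path $i$ has vertices $(i,1),\dots,(i,m_i)$ and *path edges* from $(i,x)$ down to $(i,x-1)$. The further edges are called *arcs*.

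We identify a vector $X$, where $0\le X[i]\le m_i$, with the set $\{(i,x):x\le X[i]\}$. An arc *leaves* $X$ if its tail is in $X$ and its head is not. The set $\mathrm{Out}(S)$ of vertices reachable from a set $S$ is the least vector that contains $S$ and that no arc leaves. The set $\mathrm{In}(S)$ of vertices that reach $S$ is the complement of a vector.

*Component* always means strongly connected component. A component meets each path in an interval. Reversing all edges and renumbering each path from its other end gives the *mirror* graph. It is a chain graph with the same components, in which In and Out are exchanged.

The *rejection graph* $R$ has $m_i=m+1$. Its vertex $(i,j)$ stands for the statement that all states of $P_i$ before the $j$th are rejected. It has two kinds of arcs:

- a message from $(i',j')$ to $(i,j)$ gives an arc from $(i,j)$ to $(i',j'+1)$;
- a false state $(i,j)$ gives an arc from $(i,j)$ to $(i,j+1)$.

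This is a re-indexed form of the graph in [5, 6], with false states treated as in [11]. Similar graphs appear in checkpointing [12, 16]. The next lemma is known in those settings.

**Lemma 4.** A global state $G$ is satisfying if and only if no arc leaves it. Hence $\mathit{Detect}(X)=\mathrm{Out}(X)$, unless $\mathrm{Out}(X)$ has an entry $m+1$, in which case there is no answer.

*Proof.* The arc of a false state $(i,j)$ leaves $G$ exactly when $G[i]=j$. If the arc of a message from $(i',j')$ to $(i,j)$ leaves $G$, then $G[i']\le j'$ and $j\le G[i]$, so $G$ is inconsistent.

Conversely, suppose no message arc leaves $G$. Call $(i,j)$ *passed* if $j<G[i]$. If a message or a process step ends in the set $G$, then it starts at a passed state, which also lies in $G$. By induction, every state that happened before a member of $G$ is passed. So $G$ is consistent. The second claim follows from the minimality of $\mathrm{Out}(X)$. ∎

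Each edit inserts or deletes one arc. Thus Theorem 3 implies Theorem 2.

A polynomial dependence on $n$ is probably necessary. Consider preprocessing an $r\times r$ Boolean matrix $A$ in polynomial time and then computing $r$ Boolean products $u^\top Av$ online. Henzinger et al. [9] show that, for every $\varepsilon>0$, their OMv conjecture rules out total time $O(r^{3-\varepsilon})$ for these products.

**Proposition 5.** Under the OMv conjecture, no algorithm with polynomial preprocessing handles flips in $O(n^{1-\varepsilon})$ time and queries in $O(n^{2-\varepsilon})$ time, even when $m=2$.

*Proof.* Let $n=2r$, with a message from $(r+b,1)$ to $(a,2)$ whenever $A_{ab}=1$. Given $u$ and $v$, use at most $2r$ flips so that the false states are the $(a,1)$ with $u_a=1$ and the $(r+b,2)$ with $v_b=1$.

If $u_a=A_{ab}=v_b=1$, the only true states of $P_a$ and $P_{r+b}$ are ordered. If there is no such pair $a,b$, then $G[a]=1+u_a$ and $G[r+b]=2-v_b$ define a satisfying global state. So one query computes $u^\top Av$, and $r$ rounds take $O(r^{3-\varepsilon})$ time. ∎

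## 4 *WindowDetect*: A Deterministic Algorithm for a Fixed Schedule

The idea is that the rejection graph can cross any moment of the schedule in the forward direction at only $n$ vertices. We split the schedule recursively and store reachability to and from these vertices. Separator hierarchies have been used for dynamic strong connectivity before [10]. Here the separators block only one direction, and arbitrarily many edges may cross in the other.

Extend the schedule to the vertices of $R$ by placing the vertices $(i,m+1)$ last. Build a balanced binary tree over this order. Each node is an interval $W$, called a *window*. An internal window has an earlier half $W_1$ and a later half $W_2$. Let $R[W]$ be the induced subgraph, and let $n_W\le\min(n,|W|)$ be the number of paths that meet $W$.

The *portals* of $W$ are the lowest vertices in $W_2$ of the paths that meet $W_2$. **Every edge from $W_1$ to $W_2$ ends at a portal.** Indeed, path edges point backward in the schedule. For an arc from $u$ to $v$, the vertex just below $v$ is either $u$ or the sender of a message to $u$. So it is not later than $u$, and is not in $W_2$ when $u\in W_1$.

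Let $H_W$ be $R[W]$ without its edges from $W_1$ to $W_2$. For each portal $w$ we store the sets $\mathrm{Out}_W(w)$ and $\mathrm{In}_W(w)$, taken in $R[W]$. Each takes $n_W$ numbers.

These sets determine a topological order of the components, which we never write down. A *ranking* of a graph is a map $\rho$ into a linear order such that, whenever $u$ reaches $v$, we have $\rho(u)\ge\rho(v)$, with equality exactly when $v$ also reaches $u$. In the spirit of the ordering of Bernstein and Chechik [2], let
$$c_W(v)=\#\{\text{portals } w: v\in \mathrm{In}_W(w)\}-\#\{\text{portals } w: v\in \mathrm{Out}_W(w)\}.$$
For a leaf $W$, let $\rho_W$ be the empty sequence. Otherwise, for $v\in W_h$, define
$$\sigma_W(v)=(h,\rho_{W_h}(v)),\qquad
\rho_W(v)=\begin{cases}(c_W(v),0)&\text{if the component of $v$ in $R[W]$ contains a portal,}\\ (c_W(v),\sigma_W(v))&\text{otherwise.}\end{cases}$$
Sequences are flattened and compared lexicographically.

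**Lemma 6.** The map $\sigma_W$ is a ranking of $H_W$, and $\rho_W$ is a ranking of $R[W]$.

*Proof.* We use induction on the tree. The claim for $\sigma_W$ follows from the claims for the two halves, since $H_W$ has no edge from $W_1$ to $W_2$.

Let $u$ reach $v$ in $R[W]$. Every portal reached by $v$ is reached by $u$, and every portal reaching $u$ reaches $v$. Hence $c_W(u)\ge c_W(v)$. If this is strict, then $v$ does not reach $u$, and we are done.

Otherwise $u$ and $v$ reach the same portals and are reached by the same portals. If one of them shares a component with a portal, both lie in that component, and their ranks are equal.

Suppose neither does. A portal on a path from $u$ to $v$ would reach $v$, hence $u$, and so lie in the component of $u$. The same holds for a portal on a path from $v$ to $u$. So all paths between $u$ and $v$ lie in $H_W$, and the claim follows from the one for $\sigma_W$. ∎

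Along one path, membership in the stored sets of $W$ changes at most $2n_W$ times. For each resulting interval we tabulate $c_W$ and, if there is one, a portal in the same component. The tables of $W$ take $O(n_W^3)$ time to build. A rank can then be evaluated in $O(L^2)$ time, with one binary search per level.

The same descent finds the component of $v$. A component of $R[W]$ without a portal is a component of one half. So we stop at the first window $W'$ in which $v$ shares a component with a portal $w$, and the component is $\mathrm{In}_{W'}(w)\cap\mathrm{Out}_{W'}(w)$. If we reach a leaf, it is $\{v\}$. For $H_W$ the descent starts at the half containing $v$.

For each ordered pair of paths we also keep the arcs between them as points (tail, head) in range trees over the fixed coordinate range. These support updates, and return the highest head or lowest tail in a rectangle, in $O(L^2)$ worst-case time.

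```
function Sweep(H, X)                      // H is R[W] or H_W
  mark all paths unfinished
  while some unfinished path meets X do
    Step 1: among the top vertices of X on unfinished paths,
            choose v of largest rank; let i be its path
    Step 2: raise X[i] to the top of v's component on path i;
            mark path i finished
    Step 3: for every path j, raise X[j] to cover the highest head on j
            of an arc of H whose tail is in X and on path i
  return X
```
*Figure 1: The search used by WindowDetect.*

**Lemma 7.** *Sweep* returns the set reachable from $X$ in $H$ in $O(n_W^2L^2)$ time. For $H=H_W$ it reads only the range trees and the data of windows strictly inside $W$.

*Proof.* Every vertex added in an iteration is reachable from the chosen vertex $v$, so its rank is at most that of $v$. Hence the chosen ranks never increase.

After Step 2, a vertex of path $i$ above $X[i]$ reaches $v$ and is outside its component. Its rank is therefore larger than that of $v$, so it is never added. Thus finished paths do not change, and by Step 3 no arc leaves the final $X$.

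There are at most $n_W$ iterations. Each uses $O(n_W)$ descents and rectangle queries. ∎

On the mirror graph with the reversed ranking, *Sweep* computes In-sets in the same time.

*Proof of Theorem 1.* We recompute a window $W$ from the windows inside it as follows. For each portal $w$, two sweeps of $H_W$ give:

- the set $F_w$ reachable from $w$;
- the set $B_w$ of vertices that reach either $w$ or the tail of an arc from $W_1$ to $w$. Only the lowest such tail on each path is needed.

Form a graph on the portals with an edge from $w$ to $w'$ when $w\in B_{w'}$. Compute its reflexive transitive closure $\leadsto$.

Cut any path of $R[W]$ after each edge from $W_1$ to $W_2$. The last piece lies in $H_W$. Every other piece ends at a portal $w'$ and starts in $B_{w'}$. Therefore
$$\mathrm{Out}_W(w)=\bigcup_{w\leadsto w'}F_{w'},\qquad \mathrm{In}_W(w)=\bigcup_{w'\leadsto w}B_{w'}.$$
The sweeps, closure, unions and tables take $O(n_W^3L^2)$ time in all.

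An edit affects only the $O(L)$ windows that contain the tail of its arc. We update the range trees and recompute these windows from the bottom up, in $O(n^3L^3)$ time. By Lemma 4, a query is one sweep at the root.

For preprocessing, we insert the $E_0$ arcs into the range trees and compute all windows from the bottom up. A level with windows of size $\Theta(s)$ costs $O((N/s)\min(n,s)^3L^2)$. Summing over powers of two $s$ gives $O(Nn^2L^2)$. ∎

## 5 *ShuffleDetect*: A Randomized Algorithm for Arbitrary Edits

We now prove Theorem 3, so $R$ is any chain graph. Without a schedule there are no portals. Instead we order the arcs and consider the components that appear as the arcs are added in that order. This hierarchy goes back to Tarjan [14], and Roditty and Zwick [13] maintain it for the order of insertion.

We use it in a different way. A component is computed only when a search is slow without it, and is then recorded. We also keep the order partly random, so that each vertex lies in few components of the hierarchy in expectation. A deletion therefore destroys few records.

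### 5.1 Slots and records

The arcs occupy *slots* $1,\dots,q$, some of which may be vacant. We will keep $q\le 2N^2$. Let $q^*$ be the least power of two that is at least $2N^2$.

Let $R_t$ consist of the path edges and the arcs in slots $1,\dots,t$. Write $\mathrm{Out}_t$ and $\mathrm{In}_t$ for reachability in $R_t$. Slot $p$ is *critical* if it holds an arc $(u,v)$ whose ends share a component in $R_p$ but not in $R_{p-1}$. Call that component $K_p$. We need two facts.

**(F1)** If $a$ and $b$ share a component in $R_p$ but not in $R_{p-1}$, then $p$ is critical and $a,b\in K_p$. Indeed, a closed walk through $a$ and $b$ must use the arc $(u,v)$ of slot $p$. If $u$ reached $v$ in $R_{p-1}$, that arc could be avoided.

**(F2)** If $p$ is critical, then $K_p=\mathrm{Out}_{p-1}(v)\cap\mathrm{In}_{p-1}(u)$. Indeed, $K_p=\mathrm{Out}_p(v)\cap\mathrm{In}_p(u)$, and a simple path that starts at $v$ or ends at $u$ does not use $(u,v)$.

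For some critical slots $p$ we keep a *record* of $K_p$, consisting of its intervals on the paths. Each recorded interval $[x,y]$ on path $i$ with $x<y$ gives a *jump* from $(i,x)$ to $(i,y)$, assigned to slot $p$. Adding the jumps of slots $1,\dots,t$ to $R_t$ does not change reachability.

Let $\mathrm{Step}_t(X)$ be the least vector that contains $X$ and the head of every arc or jump with slot at most $t$ and tail in $X$. Apart from slots and jumps, this is one round of the query in [15].

To compute it, we keep a balanced search tree for each nonempty dyadic interval of slots. The tree holds the arcs and jumps of that interval, sorted by tail path, head path and tail position, with the highest head stored for each subtree. Adding or removing an item takes $O(L^2)$ time. A prefix of the slots is a union of $O(L)$ dyadic intervals. So $\mathrm{Step}_t(X)$, together with an edge attaining each raised coordinate, takes $O(n^2L^2)$ time.

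We keep the same trees for the mirror graph, which has the same critical slots and shares the records. Finally, an interval tree for each path lists the records that contain a given vertex, in $O(L)$ time plus $O(L)$ per record. Storing or erasing a record takes $O(nL^2)$ time.

### 5.2 Queries

In Figure 2, *Search*$(X,t)$ computes $\mathrm{Out}_t(X)$. A vertex given as $X$ stands for the least vector containing it. *BackSearch* is the same pair of procedures on the mirror graph. A query calls one of the two with $t=q$. We call $t$ the *threshold* of a call, and one iteration of the repeat loop a *pass*.

```
function Search(X, t)
  repeat
    Step 1: X_0 := X;  for r := 1 to 2n+1 do X_r := Step_t(X_{r-1})
    Step 2: if X_{2n+1} = X_{2n} then return X_{2n}
    Step 3: find a, b as in Lemma 8;  Learn(a, b, t)

procedure Learn(a, b, t)
  Step 1: lo := 0;  hi := q*
          while hi - lo > 1 do
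            s := (lo + hi)/2
            if s >= t then hi := s
            else if b is in Search(a, s) then hi := s
            else lo := s
  Step 2: p := hi;  (u, v) := the arc in slot p
          K := Search(v, p-1) ∩ BackSearch(u, p-1)
  Step 3: record K for slot p, unless slot p already has a record
```
*Figure 2: The query procedures of ShuffleDetect.*

The first lemma shows that a slow search points to a missing record.

**Lemma 8.** If $X_{2n+1}\ne X_{2n}$, then in $O(n)$ further time we can find vertices $a$ and $b$ on one path, with $b$ above $a$, that share a component of $R_t$ but do not lie together in any recorded $K_p$ with $p\le t$.

*Proof.* Let $e_{2n+1}$ be an edge attaining a coordinate raised in the last round. Suppose $e_r$ attains a coordinate raised in round $r\ge2$, and let $u_r$ be its tail. Then $u_r\in X_{r-1}\setminus X_{r-2}$, since otherwise the head of $e_r$ would already be in $X_{r-1}$.

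So the coordinate of the path of $u_r$ was raised in round $r-1$. Let $e_{r-1}$ be the edge attaining it. The head of $e_{r-1}$ is at or above $u_r$, so its tail $u_{r-1}$ reaches $u_r$ in $R_t$. Continue down to $u_1\in X_0$.

Two of the $n+1$ vertices $u_1,u_3,\dots,u_{2n+1}$ lie on one path. Call them $a=u_r$ and $b=u_{r'}$, where $r'\ge r+2$. We have $a\in X_{r-1}$ and $b\notin X_{r'-2}\supseteq X_r$, so $b$ is above $a$. Thus $b$ reaches $a$ by path edges, and $a$ reaches $b$.

If a recorded $K_p$ with $p\le t$ contained both, its jump on this path would start at or below $a$ and end at or above $b$. That would put $b$ in $X_r$, a contradiction. ∎

The *target* of a call *Learn*$(a,b,t)$ is the least $p$ such that $a$ reaches $b$ in $R_p$. It satisfies $1\le p\le t$. By (F1) and Lemma 8, it is a critical slot that has no record when the call starts.

**Lemma 9.** *Search*$(X,t)$ terminates and returns $\mathrm{Out}_t(X)$. A query that creates $c$ records takes $O(n^3L^2+c\,n^3L^4)$ time.

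*Proof.* We prove correctness by induction on $t$, for both directions together. If $t=0$, the first pass returns $X$.

In general, every $X_r$ is contained in $\mathrm{Out}_t(X)$, and no arc of $R_t$ leaves a returned vector. So a returned vector is correct. All searches made by *Learn*$(a,b,t)$ have thresholds below $t$, and are correct by induction. Hence its Step 1 finds the target $p$, and by (F2) its Step 2 computes $K_p$. Each call to *Learn* thus ends with more records than it began with. Queries erase no records, so *Search* terminates.

For the time bound, we count the calls to *Learn* with a given target $p$. The midpoints visited in Step 1 form a set $M_p$ of $\log_2q^*$ numbers that depends only on $p$. Each of these calls starts before $K_p$ is recorded and ends afterwards, so they are nested.

Let their thresholds be $t_1,t_2,\dots$, from the outermost inwards. Call $j+1$ runs inside a search made directly by call $j$. If $s_j$ is the threshold of that search, then
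$$p\le t_{j+1}\le s_j<t_j .$$
Since $s_j\ne p-1$, that search belongs to Step 1, so $s_j\in M_p$. The $s_j$ strictly decrease. Hence there are at most $|M_p|+1=O(L)$ calls with target $p$.

The query therefore makes $O(cL)$ calls to *Learn*, and each makes $O(L)$ searches. Every pass either ends a search or calls *Learn*. So there are $1+O(cL^2)$ passes, each taking $O(n^3L^2)$ time. This dominates all other costs. ∎

### 5.3 Updates

Insertions follow the binary counter of Bentley and Saxe [1], with a random shuffle at each merge.

```
procedure Insert(e)
  Step 1: q := q + 1;  put e in slot q
  Step 2: let 2^h be the largest power of two dividing q;
          erase the records of the last 2^h slots
  Step 3: permute the contents of these slots uniformly at random

procedure Delete(e)
  Step 1: vacate the slot of e
  Step 2: erase every record that contains the tail of e
```
*Figure 3: The update procedures of ShuffleDetect.*

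The initial arcs are loaded by calls to *Insert*, which create no records. Whenever more than half of the slots are vacant, we discard everything and load the current arcs again. There are at most $N^2$ arcs, so $q\le2N^2$.

**Lemma 10.** After an update, every surviving record is still the component $K_p$ of a critical slot $p$.

*Proof.* An insertion leaves $R_p$ unchanged for $p\le q-2^h$.

Suppose $e$ is deleted and its tail is not in $K_p$. Then $e$ is not the arc of slot $p$. Paths of $R_p$ between vertices of $K_p$ stay inside $K_p$, so they avoid $e$. A deletion cannot merge components. Hence $K_p$ is still a component of $R_p$, and the ends of the arc of slot $p$ are still in different components of $R_{p-1}$. ∎

It remains to bound the number of records that a deletion erases. The key fact is that a chain graph has at most $(N+1)^n$ vectors, and so at most that many possible reachable sets. This allows a sampling argument of the kind used for $\varepsilon$-nets [8].

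**Lemma 11.** Fix a sequence of operations, a moment between two of them, and a vertex $u$. The expected number of critical slots $p$ with $u\in K_p$ is $O(nL^3)$.

*Proof.* If $u\in K_p$, the component of $u$ grows at slot $p$. So $\mathrm{Out}_p(u)\ne\mathrm{Out}_{p-1}(u)$ or $\mathrm{In}_p(u)\ne\mathrm{In}_{p-1}(u)$. By mirror symmetry it suffices to count the changes of $\mathrm{Out}_p(u)$.

Split the slots into $O(L)$ consecutive *blocks*, whose lengths are the powers of two in the binary expansion of $q$, largest first. Each block was shuffled when its last slot was created. Since then it has changed only by slots being vacated. So the set of arcs in each block is determined by the operations, and their order is uniformly random.

Consider a block with arcs $e_1,\dots,e_k$, in this order. Let $Y_r$ be the set reachable from $u$ using the path edges, the earlier blocks and $e_1,\dots,e_r$. Then $Y_{r+1}\ne Y_r$ only if $e_{r+1}$ leaves $Y_r$. Put
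$$\lambda=n\ln(N+1)+\ln k=O(nL).$$

Fix $r$ with $1\le r<k$. Call a vector *heavy* if more than $\lambda k/r$ arcs of the block leave it. For a fixed heavy vector, the probability that none of $e_1,\dots,e_r$ leaves it is at most $(1-\lambda/r)^r\le e^{-\lambda}$. None of these arcs leaves $Y_r$. By a union bound over all vectors, $Y_r$ is heavy with probability at most $(N+1)^ne^{-\lambda}=1/k$.

Given $e_1,\dots,e_r$, the arc $e_{r+1}$ is uniform among the other $k-r$ arcs. Therefore
$$\Pr[Y_{r+1}\ne Y_r]\le\frac1k+\frac{\lambda k}{r(k-r)}=\frac1k+\lambda\Big(\frac1r+\frac1{k-r}\Big).$$
Sum over $r$ and add one for $e_1$. The block contributes at most $2+2\lambda(1+\ln k)=O(nL^2)$ changes in expectation, and there are $O(L)$ blocks. ∎

*Proof of Theorem 3.* Correctness follows from Lemmas 9 and 10. The answers are determined by the graph and do not depend on our random choices. So a user who adapts to the answers still produces a sequence of operations that is independent of those choices. We may treat this sequence as fixed.

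Consider the period from one load to the next. Suppose it starts with $E$ arcs and has $I$ insertions, $D$ deletions and $Q$ queries. Each critical slot holds an arc and reduces the number of components. So at most $\kappa=\min(N,E+I)$ records exist at any time.

Every record created in the period meets one of three fates.

1. It survives to the end of the period. There are at most $\kappa$ of these.
2. It is erased by an insertion. For each $h$, at most $I/2^h+1$ of the insertions shuffle $2^h$ slots, and each erases at most $\min(2^h,\kappa)$ records. The total over all $h$ is $O((I+\kappa)L)$.
3. It is erased by a deletion. By Lemma 11, there are $O(DnL^3)$ of these in expectation.

By Lemma 9, each record costs $O(n^3L^4)$, which also pays for erasing it. Loading and shuffling move $O((E+I)L)$ items at $O(L^2)$ each. Since $\kappa\le\min(N,E)+I$, the expected time for the period is
$$O\big(EL^3+\min(N,E)\,n^3L^5+I\,n^3L^5+D\,n^4L^7+Q\,n^3L^2\big).$$

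In the first period $E=E_0$, and the first two terms are the one-time cost. In a later period, $E$ is smaller than the number of deletions in the previous one, and we charge those two terms to these deletions. This proves Theorem 3, and with Lemma 4 also Theorem 2. ∎

The bound is on total time. A single query can be slow, because queries do the work that loading and updates postpone.

## 6 Conclusions and Future Work

Apart from setup, conjunctive predicate detection can be maintained under edits in time polynomial in the number of processes and polylogarithmic in their length. The bound is deterministic and worst-case under a fixed schedule, and expected and amortized in general.

Both algorithms also compute In-sets. By Lemma 4, the *greatest* satisfying global state $G\le X$ is the complement of the In-set of the complement of $X$, unless that vector has an entry $0$, in which case none exists. If the true states are the saved checkpoints, this is the recovery line [16]. It can therefore be maintained within the same bounds.

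Two questions remain. Can Theorem 3 be made deterministic, or worst-case? And what is the right power of $n$? Proposition 5 gives a conditional lower bound of $n^{1-o(1)}$ for the slower of an edit and a query, while our upper bounds are $\tilde O(n^3)$ with a schedule and $\tilde O(n^4)$ without one.
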